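\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\ssd}{\succcurlyeq_{\rm ssd}}
\newcommand{\cx}{\preccurlyeq_{\rm cx}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp Gaussian-Dirichlet Posterior Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
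\maketitle

\begin{abstract}
We ask how much variance a Gaussian posterior needs in order to be second-order
stochastically dominated by the Dirichlet posterior for the mean of categorical
outcomes. For outcomes in $[0,1]$ and total Dirichlet weight $n\ge 2$, Osband and
Van Roy showed that variance $1/n$ is enough. We show that variance
$\kappa/(n+\frac12)$ is enough for every $n>0$, where $\kappa\le\frac14$ is a
Pinsker-type constant of the predictive distribution. The constant $\kappa$ is
optimal for every such distribution, and the shift $\frac12$ cannot be increased.
We also find the exact worst-case variance for each $n$, for scalar outcomes and
for vector outcomes in a ball of any dimension. These results identify the noise
level at which a Gaussian learner's posterior becomes ordered with the Dirichlet
posterior.
\end{abstract}

\section{Introduction}

Consider outcomes with possible values $v_1,\ldots,v_S\in[0,1]$ and unknown
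probabilities $P\sim{\rm Dirichlet}(\alpha)$, where $\alpha\in\Real_{++}^S$. The
quantity to be learned is the mean outcome $X=P^\top v$. Throughout we write
$$n=\sum_{i=1}^S\alpha_i,\qquad p=\alpha/n,\qquad \mu=p^\top v=\Exp[X].$$
Each observation of category $i$ adds one to $\alpha_i$. A second learner uses the
prior $N(\mu,\tau/n)$ for the mean and treats the same observations as if they had
Gaussian noise of variance $\tau$. Its posterior is again $N(\mu,\tau/n)$, with
$\mu$ and $n$ computed from the updated $\alpha$. \citet{ovr} proved that $X$
second-order stochastically dominates this Gaussian when $\tau=1$ and $n\ge2$.
Comparisons of this kind are used to prove stochastic optimism of randomized value
functions \citep{ovrw}, where $\tau$ sets the amount of injected noise.

In this paper we prove that, for all $n>0$,
$$X\ssd N\Big(\mu,\ \frac{\kappa(p,v)}{n+\frac12}\Big),\qquad
\kappa(p,v)=\sup_{q\ne p}\frac{\big((q-p)^\top v\big)^2}{2\KL(p\|q)}\le\frac14 .$$
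For each pair $(p,v)$, no constant below $\kappa(p,v)$ works for all $n$. We also
prove that for each fixed $n$ the least variance that works for all $(p,v)$ is
exactly
$$\frac{\Gamma\big(\frac{n+1}2\big)^2}{8\,\Gamma\big(\frac n2+1\big)^2},$$
and that the same constant applies to vector outcomes in a ball of diameter one.

Most related work concerns exponential moments or tails. \citet{ma}, sharpening
\citet{elder}, found the optimal sub-Gaussian variance proxy of a Beta law, which
is at most $1/(4(n+1))$. The bound on the cumulant generating function in
\citet[Theorem 3.3]{perrault} implies that $X$ has variance proxy $\kappa/n$. This
is the closest antecedent of our first result, which improves that proxy and
extends it from exponentials to all convex functions. A variance proxy can be
turned into dominance at the price of a factor $\pi/2$, which is sharp in general
\citep{zhang}; \citet{vh} gives a vector version with a universal constant. Together
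with the reduction to Beta laws in \citet{ovr}, this route gives the variances
$\pi/(8(n+1))$ and $\pi\kappa/(2n)$. The Beta law also has Stein kernel
$x(1-x)/n$ \citep[see][]{saumard}, from which standard Gaussian interpolation gives
the variance $1/(4n)$. We regard all three values as known. Our first result is
strictly smaller than $\pi\kappa/(2n)$ and $1/(4n)$ in every instance. Our second is
the exact quantity that $\pi/(8(n+1))$ and $1/(4n)$ bound from above, and as $n\to0$
it tends to the sharp constant $\pi/8$ for bounded variables
\citep[Theorem 4.16]{ercan}. Finally, \citet{belomestny} compare the tails of $X$
with Gaussian tails, up to factors $1\pm\varepsilon$ and shifts in $\alpha$. Like
them we use a complex integral through a saddle point.

\section{Stochastic dominance}
\label{sec:dom}

We first recall the two orderings that we need. The letter $G$ always denotes a
standard Gaussian variable or vector, and $w_+=\max(w,0)$.

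\begin{definition}[Second order stochastic dominance]
For integrable real random variables, $X\ssd Y$ means that
$\Exp[u(X)]\ge\Exp[u(Y)]$ whenever $u:\Real\to\Real$ is non-decreasing and concave.
\end{definition}

\begin{definition}[Convex order]
For integrable random vectors in $\Real^d$, $X\cx Y$ means that
$\Exp[f(X)]\le\Exp[f(Y)]$ whenever $f:\Real^d\to\Real$ is convex.
\end{definition}

The following facts are classical \citep[Sections 3.A and 4.A]{ss}.

\begin{proposition}[Equivalence under equal means]
\label{prop:equiv}
For integrable real random variables with $\Exp[X]=\Exp[Y]$, these conditions are
equivalent:
\begin{enumerate}[noitemsep]
\item $X\ssd Y$;
\item $X\cx Y$;
\item $\Exp(X-x)_+\le\Exp(Y-x)_+$ for every $x\in\Real$.
\end{enumerate}
\end{proposition}

The function $\sigma\mapsto\Exp(\mu+\sigma G-x)_+$ is continuous and non-decreasing
on $[0,\infty)$. So if $P^\top v\ssd N(\mu,\sigma^2)$ for some variance, then this
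holds exactly for the variances in a closed half-line. We denote its left endpoint
by $\sigma_*^2(\alpha,v)$. Our basic lower bound involves the mean of a $\chi$
variable with $n+1$ degrees of freedom,
$$\rho_n=\frac{\sqrt2\,\Gamma\big(\frac n2+1\big)}{\Gamma\big(\frac{n+1}2\big)}.$$

\begin{example}[The symmetric Beta law]
\label{ex:sym}
If $v=(0,1)$ and $\alpha=(\frac n2,\frac n2)$, then
$\sigma_*^2(\alpha,v)\ge1/(4\rho_n^2)$.
\end{example}

\begin{proof}
For $X\sim{\rm Beta}(n\mu,n(1-\mu))$ and $0<t<1$,
\begin{equation}
\label{eq:beta}
\Exp\big[(X-\mu)\Ind\{X>t\}\big]
=\frac{t^{n\mu}(1-t)^{n(1-\mu)}}{n\,{\rm B}(n\mu,n(1-\mu))},
\end{equation}
since both sides have the same derivative and vanish as $t\to1$. At
$\mu=t=\frac12$ the duplication formula gives $\Exp|X-\frac12|=\Exp|G|/(2\rho_n)$.
Now use the convex function $|x-\frac12|$.
\end{proof}

\section{Sharp Gaussian-Dirichlet dominance}
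\label{sec:main}

For a probability vector $p$, possibly with zero entries, and $v\in\Real^S$, let
$$\kappa(p,v)=\sup_{q\ne p}\frac{\big((q-p)^\top v\big)^2}{2\KL(p\|q)},
\qquad \KL(p\|q)=\sum_{i=1}^S p_i\log\frac{p_i}{q_i}.$$
The supremum is over probability vectors, and the ratio is zero when the divergence
is infinite. With $\Var_p(v)=\sum_ip_i(v_i-p^\top v)^2$ we have
\begin{equation}
\label{eq:kappa}
\Var_p(v)\le\kappa(p,v)\le\tfrac14(\max v-\min v)^2 .
\end{equation}
For the lower bound take $q_i=p_i(1+\varepsilon(v_i-p^\top v))$ and let
$\varepsilon\to0$. The upper bound follows from Pinsker's inequality. Our main
result is the next theorem, whose proof occupies Section \ref{sec:proof1}.

\begin{theorem}[Instance-optimal dominance]
\label{thm:main}
Let $v\in\Real^S$ be non-constant, let $\alpha\in\Real_{++}^S$, and let
$X=P^\top v$ with $P\sim{\rm Dirichlet}(\alpha)$. Then
\begin{equation}
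\label{eq:main}
X\ssd N\Big(\mu,\ \frac{\kappa(p,v)}{n+\frac12}\Big).
\end{equation}
Both constants are optimal, in the following sense.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Fix $v$. Along any sequence of parameters $\alpha$ with $n\to\infty$,
$p\to p^*$ and $\min_i\alpha_i$ bounded away from zero,
$n\,\sigma_*^2(\alpha,v)\to\kappa(p^*,v)$.
\item If $\frac12$ is replaced by a larger constant, then \eqref{eq:main} fails for
$v=(0,1)$, $p=(\frac12,\frac12)$ and all large $n$.
\end{enumerate}
\end{theorem}

For $v\in[0,1]^S$ the variance in \eqref{eq:main} is at most $1/(4n+2)$, and it can
be much smaller. For instance, $v=(0,\frac12,1)$ and $p^*=(0,1,0)$ give
$\kappa(p^*,v)=\sup_{0<t<1}t^2/(-8\log(1-t))\approx0.051$.

Theorem \ref{thm:main} is sharp when $(p,v)$ is fixed and $n$ varies. Our second
result, proved in Section \ref{sec:proof2}, is sharp when $n$ is fixed and $(p,v)$
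varies. It also allows vector outcomes. We do not claim a formula for
$\sigma_*^2(\alpha,v)$ at a general fixed pair $(\alpha,v)$.

\begin{theorem}[Exact worst-case dominance in every dimension]
\label{thm:vector}
Let $v_1,\ldots,v_S\in\Real^d$ lie in a closed Euclidean ball of radius $r>0$. Let
$P\sim{\rm Dirichlet}(\alpha)$ with $\alpha\in\Real_{++}^S$, and put
$X=\sum_iP_iv_i$ and $\mu=\Exp[X]$. Then
$$X\cx N\Big(\mu,\ \frac{r^2}{\rho_n^2}\,I_d\Big).$$
For every $n>0$ and $d\ge1$, no smaller multiple of $I_d$ works when $S=2$,
$\alpha=(\frac n2,\frac n2)$ and $v_1,v_2$ are antipodal points of the ball.
\end{theorem}

We now return to the two learners of the introduction. Theorem \ref{thm:main}
locates the noise level at which their posteriors become ordered.

\begin{corollary}[Critical noise level for posterior ordering]
\label{cor:post}
Suppose that $\min v=0$ and $\max v=1$, and fix $\alpha\in\Real_{++}^S$ and
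$\tau>0$. Given a finite data set, let $\tilde X$ have the posterior law of
$P^\top v$ and let $\tilde p$ be the posterior mean of $P$. Let $\tilde Y$ have the
posterior law obtained from the prior $N(\mu,\tau/n)$ and a Gaussian likelihood of
variance $\tau$.
\begin{enumerate}[noitemsep]
\item If $\tau\ge\kappa(\tilde p,v)$, then $\tilde X\ssd\tilde Y$.
\item Suppose that the observed categories are i.i.d.\ with law $p^*$. Almost
surely, the ordering holds at all large sample sizes if $\tau>\kappa(p^*,v)$, and
fails at all large sample sizes if $\tau<\kappa(p^*,v)$.
\item The ordering holds for every data set, including the empty one, if and only
if $\tau\ge\frac14$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\tilde\alpha$ be $\alpha$ plus the vector of counts, and let
$\tilde n=\sum_i\tilde\alpha_i$. By conjugacy the two posteriors are
${\rm Dirichlet}(\tilde\alpha)$ and $N(\tilde p^\top v,\tau/\tilde n)$, with
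$\tilde p=\tilde\alpha/\tilde n$. So the ordering holds exactly when
$\tau\ge\tilde n\,\sigma_*^2(\tilde\alpha,v)$. The first claim follows from
\eqref{eq:main}. The second follows from Theorem \ref{thm:main}(a), since
$\tilde p\to p^*$ almost surely. In the third, sufficiency follows from the first
claim and \eqref{eq:kappa}. For necessity, apply the second claim to a $p^*$ that
gives mass $\frac12$ to each of the values $0$ and $1$. By \eqref{eq:kappa} it has
$\kappa(p^*,v)=\frac14$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof1}

We check the third condition of Proposition \ref{prop:equiv} in three steps.
Section \ref{sec:laplace} writes $\Exp(X-x)_+$ as a Laplace transform in $n$ of a
non-negative function $y_x(u)$. Section \ref{sec:betadir} shows that a suitable
pointwise bound on $y_x(u)$ need only be proved for two outcomes. Section
\ref{sec:gaussbeta} proves that bound and integrates it. Optimality is treated in
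Section \ref{sec:opt}.

\citet{ovr} also pass through a Beta law, by moving all weight to the two extreme
outcomes. That can increase $\kappa$, so we instead choose a different pair of
outcomes for each $x$ and $u$.

\subsection{A Laplace representation}
\label{sec:laplace}

Let $V$ have law $\sum_ip_i\delta_{v_i}$. Fix $x\in[\mu,\max v)$ and put $W=V-x$,
which takes both signs. Using the principal logarithm, define
$$k(z)=\Exp\log(1-zW),\qquad J=(1/\min W,\ 1/\max W).$$
The function $k$ is holomorphic on $\Omega=(\mathbb C\setminus\Real)\cup J$. On $J$
it is strictly concave and tends to $-\infty$ at both ends, with $k(0)=0$ and
$k'(0)=x-\mu$. Let $z_*$ be its maximizer on $J$, and let $K(x)=k(z_*)$. Both $z_*$
and $K(x)$ are zero if $x=\mu$ and positive otherwise.

This is the dual form of the minimal divergence of \citet{ht}, and we need only one
consequence. Put $q_i=p_i/(1-z_*(v_i-x))$. The equation $k'(z_*)=0$ says that
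$\sum_iq_i(v_i-x)=0$. Since also $\sum_iq_i(1-z_*(v_i-x))=1$, the vector $q$ is a
probability vector with
\begin{equation}
\label{eq:K}
q^\top v=x,\qquad \KL(p\|q)=K(x),\qquad\text{and hence}\qquad
(x-\mu)^2\le2\kappa(p,v)K(x).
\end{equation}

\begin{lemma}[Laplace representation]
\label{lem:laplace}
For real $u$, the equation $k(z)=u$ has exactly one solution with $\im z>0$ if
$u>K(x)$, and none otherwise. Set $y_x(u)=\im(-1/z)$ in the first case and
$y_x(u)=0$ in the second. Then $y_x$ is positive and continuous on $(K(x),\infty)$.
For every $n>0$, with $P\sim{\rm Dirichlet}(np)$,
\begin{equation}
\label{eq:laplace}
\Exp(X-x)_+=\frac1\pi\int_0^\infty e^{-nu}y_x(u)\,du .
\end{equation}
\end{lemma}

\begin{proof}
For $z=s+\ii t$ with $t>0$,
$$\partial_s\im k(z)=\im k'(z)=-t\,\Exp\frac{W^2}{|1-zW|^2}<0 .$$
As $s$ runs over $\Real$, $\im k(s+\ii t)$ therefore decreases strictly from
$\pi\Prob(W<0)$ to $-\pi\Prob(W>0)$. It has a unique zero $s(t)$, which is smooth
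in $t$. The function $t^{-1}\im k(s+\ii t)$ extends smoothly to $t=0$, $s\in J$,
with value $k'(s)$. Since $k''(z_*)<0$, the implicit function theorem shows that
$z(t)=s(t)+\ii t$ is smooth on $[0,\infty)$ with $z(0)=z_*$.

The function $u(t)=k(z(t))$ is real. For $t>0$, taking imaginary parts in
$z'=u'/k'(z)$ gives $1=u'\im(1/k'(z))$, so $u'>0$. Moreover $u(0)=K(x)$ and
$u(t)=\Exp\log|1-z(t)W|\to\infty$. This proves all assertions except
\eqref{eq:laplace}.

Write $P=\gamma/\bar\gamma$, where the $\gamma_i\sim{\rm Gamma}(np_i,1)$ are
independent and $\bar\gamma=\sum_i\gamma_i$. Recall that $\bar\gamma$ is
independent of $P$. The variable $T=\sum_i\gamma_i(v_i-x)=\bar\gamma(X-x)$ thus
satisfies $\Exp T_+=n\Exp(X-x)_+$, and $\Exp e^{zT}=e^{-nk(z)}$ for $\re z\in J$.
For $c>0$ and real $w$, Laplace inversion gives
$w_+=\frac1{2\pi\ii}\int_{c-\ii\infty}^{c+\ii\infty}(e^{zw}-1)z^{-2}dz$. By
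Fubini's theorem, for positive $c\in J$,
$$\Exp T_+=\frac1{2\pi\ii}\int_{c-\ii\infty}^{c+\ii\infty}H(z)\,dz,\qquad
H(z)=\frac{e^{-nk(z)}-1}{z^2}.$$
The function $H$ is holomorphic on $\Omega\setminus\{0\}$, and it is $O(|z|^{-2})$
uniformly as $|z|\to\infty$ in $\Omega$. If $x=\mu$, its singularity at $0$ is
removable. In all cases we may therefore take $c=z_*$. By conjugation symmetry,
$\pi\Exp T_+$ is the imaginary part of the integral of $H$ along the upward ray
from $z_*$. Cauchy's theorem lets us replace this ray by the curve $z(t)$, because
a connecting arc of radius $R$ in the upper half-plane contributes $O(1/R)$. With
$y(t)=\im(-1/z(t))$ we get
$$\pi\Exp T_+=\int_0^\infty(e^{-nu(t)}-1)\,y'(t)\,dt
=n\int_0^\infty e^{-nu(t)}y(t)u'(t)\,dt .$$
The boundary term at infinity vanishes because $0<y(t)\le1/t$. At zero, either
$z_*>0$ and $y(t)\to0$, or $z_*=0$ and $u(t)=O(t^2)$, so that term vanishes too.
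Changing variables to $u$ gives \eqref{eq:laplace}.
\end{proof}

Note that $K(x)$ and $y_x$ depend only on $x$ and the law of $V$. Applying a map
$w\mapsto bw+c$ with $b>0$ to both $V$ and $x$ preserves $K(x)$ and multiplies
$y_x$ by $b$.

\subsection{Beta vs Dirichlet}
\label{sec:betadir}

Our reduction to two outcomes is an instance of the Markov--Krein method of
principal representations \citep{ks}. We give a direct proof.

\begin{lemma}[Reduction to two outcomes]
\label{lem:two}
Let $\mu<x<\max v$ and $u>K(x)$. There is a random variable $\tilde V$ with mean
$\mu$ and exactly two values, one on each side of $x$, whose associated quantities
satisfy
$$K(x)\le\tilde K(x)<u\qquad\text{and}\qquad\tilde y_x(u)=y_x(u).$$
\end{lemma}

\begin{proof}
Let $z$ solve $k(z)=u$ with $\im z>0$. For real $w$ put
$$\Psi(w)=\big(w,\ \re\log(1-zw),\ \im\log(1-zw)\big),\qquad M(w)=|1-zw|^2>0 .$$
Then
\begin{equation}
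\label{eq:basis}
M(w)\Psi'(w)=\big(M(w),\ |z|^2w-\re z,\ -\im z\big).
\end{equation}
These components have degrees $2,1,0$, so they form a basis of the real
polynomials of degree at most two.

Consider random variables $\tilde W$ with values in $I=[\min W,\max W]$ and
$\Exp\Psi(\tilde W)=\Exp\Psi(W)=(\mu-x,u,0)$. By weak compactness we can choose one
for which the convex hull $[w_0,w_1]$ of the support is as short as possible. It is
not identically zero, since its mean is negative. As $\im\log(1-zw)$ has the sign
of $-w$, the third constraint forces $w_0<0<w_1$.

We claim that $\tilde W$ takes only the values $w_0$ and $w_1$. Suppose that
$\Exp\Psi(W)$ were interior to the convex hull of $\Psi([w_0,w_1])$. It would then
lie in the convex hull of $\Psi((w_0,w_1))$, which is a dense convex subset. It
would be a finite convex combination of points of $\Psi((w_0,w_1))$, contradicting
minimality. Hence there is a supporting hyperplane, that is, a non-zero
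$c\in\Real^3$ with
$$f(w):=c^\top\big(\Psi(w)-\Exp\Psi(W)\big)\ge0\quad\text{on }[w_0,w_1].$$
Since $\Exp f(\tilde W)=0$, the function $f$ vanishes on the support of $\tilde W$.
A support point in $(w_0,w_1)$ would be a zero of $f'$, and Rolle's theorem would
give another zero on each side of it. But $Mf'$ is a non-zero polynomial of degree
at most two by \eqref{eq:basis}. This proves the claim.

Set $\tilde V=x+\tilde W$. It has mean $\mu$, and $\tilde k(z)=u$. Lemma
\ref{lem:laplace} then gives $\tilde K(x)<u$ and $\tilde y_x(u)=y_x(u)$.

To compare $K$ and $\tilde K$, let $D(w)=\Prob(\tilde W\le w)-\Prob(W\le w)$. For
$g\in C^1(I)$ we have $\Exp g(\tilde W)-\Exp g(W)=-\int_Ig'D$. By
\eqref{eq:basis}, it follows that $\int_IQD/M=0$ for every polynomial $Q$ of degree
at most two. The function $D$ is non-positive to the left of $w_0$, non-increasing
on $[w_0,w_1)$, and non-negative from $w_1$ on. So there is $b\in[w_0,w_1]$ such
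that
$$\Pi(w)D(w)\ge0\ \text{ on }I,\qquad\text{where }\Pi(w)=(w-w_0)(w-b)(w-w_1).$$
Let $\xi=1/z_*>\max W$ and $C=M(\xi)/\Pi(\xi)>0$. Then
$Q(w)=(M(w)-C\Pi(w))/(\xi-w)$ is a polynomial of degree at most two. Taking
$g(w)=\log(1-z_*w)$, we obtain
$$\tilde k(z_*)-k(z_*)=\int_I\frac{D(w)}{\xi-w}\,dw
=\int_I\frac{Q(w)D(w)}{M(w)}\,dw+C\int_I\frac{\Pi(w)D(w)}{(\xi-w)M(w)}\,dw\ge0 .$$
Since $z_*\in J\subseteq\tilde J$, this gives $\tilde K(x)\ge\tilde k(z_*)\ge K(x)$.
\end{proof}

\subsection{Gaussian vs Beta}
\label{sec:gaussbeta}

When $V$ takes the values $0$ and $1$, \eqref{eq:K} identifies $K$ with the binary
divergence
\begin{equation}
\label{eq:kl}
K(t)=\mu\log\frac\mu t+(1-\mu)\log\frac{1-\mu}{1-t},\qquad\mu\le t<1 .
\end{equation}
We need the following inequality for this function. Its exponential factor is what
allows the shift $\frac12$ in Theorem \ref{thm:main}.

\begin{lemma}[A differential inequality for the binary divergence]
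\label{lem:kl}
For $0<\mu<t<1$, the function \eqref{eq:kl} satisfies
$$\frac{\sqrt{\mu(1-\mu)}\;e^{K(t)/2}}{(t-\mu)^2}\le\frac{K'(t)}{(2K(t))^{3/2}} .$$
\end{lemma}

\begin{proof}
Write $a=t-\mu$, $A=t(1-t)$ and $A_0=\mu(1-\mu)$, and let primes denote derivatives
in $t$. Then $K'=a/A$ and $A_0=A-aA'-a^2$. Put $\Delta=a^2A_0^{-1/3}A^{-2/3}$. The
inequality of arithmetic and geometric means gives $\Delta\,(2A+A_0)/3\ge a^2$, so
$$\Delta'=\frac{2\Delta}{aA}\Big(A-\frac{aA'}3\Big)
=\frac{2\Delta}{aA}\cdot\frac{2A+A_0+a^2}{3}
\ge2K'\Big(1+\frac\Delta3\Big).$$
Both $\Delta$ and $K$ vanish at $t=\mu$, so $\log(1+\Delta/3)\ge2K/3$. Therefore
$$\Delta\ge3(e^{2K/3}-1)=6e^{K/3}\sinh(K/3)\ge2Ke^{K/3}.$$
Raise this to the power $3/2$ and note that $\Delta^{3/2}=a^2K'/\sqrt{A_0}$.
\end{proof}

\begin{lemma}[Gaussian vs Beta]
\label{lem:beta}
Suppose that $V$ takes exactly two values. For $\mu<x<\max v$ and $u>K(x)$,
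\begin{equation}
\label{eq:pointwise}
y_x(u)\le(x-\mu)\,e^{-u/2}\int_{K(x)}^u\frac{dr}{(2r)^{3/2}\sqrt{2(u-r)}} .
\end{equation}
\end{lemma}

\begin{proof}
After an affine change we may take $S=2$ and $v=(0,1)$, so that
$X\sim{\rm Beta}(n\mu,n(1-\mu))$.

We first bound $y_\mu$. Let $u>0$, and let $z$ solve $\Exp\log(1-z(V-\mu))=u$ with
$\im z>0$. By Jensen's inequality,
$e^{2u}\le\Exp|1-z(V-\mu)|^2=1+|z|^2\mu(1-\mu)$. Since $e^{2u}-1\ge2ue^u$,
\begin{equation}
\label{eq:centre}
y_\mu(u)\le\frac1{|z|}\le\frac{\sqrt{\mu(1-\mu)}\;e^{-u/2}}{\sqrt{2u}} .
\end{equation}

Next we express $y_x$ through $y_\mu$. For $\mu\le t<1$, \eqref{eq:beta} gives
$\Exp[(X-\mu)\Ind\{X>t\}]=e^{-nK(t)}\Exp(X-\mu)_+$. Also, by direct integration,
$$(X-x)_+=(x-\mu)\int_x^1\frac{(X-\mu)\Ind\{X>t\}}{(t-\mu)^2}\,dt .$$
Take expectations, and apply \eqref{eq:laplace} at $x$ and at $\mu$. By Tonelli's
theorem, the two sides of
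$$y_x(u)=(x-\mu)\int_x^1\frac{y_\mu(u-K(t))}{(t-\mu)^2}\,dt$$
have the same finite Laplace transform at every $n>0$. They are therefore equal for
almost every $u$. The integrand vanishes unless $K(t)<u$. In that case
\eqref{eq:centre} and Lemma \ref{lem:kl} bound it by
$$\frac{e^{-u/2}K'(t)}{(2K(t))^{3/2}\sqrt{2(u-K(t))}} .$$
The substitution $r=K(t)$ gives \eqref{eq:pointwise} for almost every $u>K(x)$. The
integral in \eqref{eq:pointwise} equals $(2u)^{-1}\sqrt{u/K(x)-1}$, so both sides
are continuous and the bound holds for every $u>K(x)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main}]
Let $V$ be general again, and let $\mu<x<\max v$. The right side of
\eqref{eq:pointwise} decreases as $K(x)$ increases. Lemmas \ref{lem:two} and
\ref{lem:beta} thus show that \eqref{eq:pointwise} holds for $V$ as well. Insert it
in \eqref{eq:laplace} and integrate first over $u$. With $\lambda=n+\frac12$ and
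$b=\sqrt{2\lambda K(x)}$, we obtain
\begin{align*}
\Exp(X-x)_+
&\le\frac{x-\mu}{\sqrt{2\pi\lambda}}\int_{K(x)}^\infty
 \frac{e^{-\lambda r}}{(2r)^{3/2}}\,dr
=(x-\mu)\int_b^\infty\frac{e^{-s^2/2}}{\sqrt{2\pi}\,s^2}\,ds\\
&=\frac{x-\mu}{b}\,\Exp(G-b)_+
=\Exp\Big(\mu+\frac{x-\mu}b\,G-x\Big)_+ .
\end{align*}
Here we substituted $r=s^2/(2\lambda)$ and then integrated by parts. By
\eqref{eq:K}, $(x-\mu)^2/b^2\le\kappa(p,v)/\lambda$. Hence
$\Exp(X-x)_+\le\Exp(Y-x)_+$ for $Y\sim N(\mu,\kappa(p,v)/\lambda)$.

This inequality is trivial for $x\ge\max v$, and it extends to $x=\mu$ by
continuity. For $x<\mu$, apply it to $-v$, which has the same $\kappa$, to get
$\Exp(x-X)_+\le\Exp(x-Y)_+$. Adding $\mu-x$ to both sides gives the required
inequality. Proposition \ref{prop:equiv} now yields \eqref{eq:main}.
\end{proof}

\subsection{Optimality of the constants}
\label{sec:opt}

\begin{proof}[Proof of (a)]
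All limits are taken along the given sequence. For the upper bound it suffices, by
\eqref{eq:main}, to show that $\limsup\kappa(p,v)\le\kappa(p^*,v)$. For each $p$
choose $q$ attaining the supremum in $\kappa(p,v)$ up to $o(1)$. Pass to a
subsequence that realizes the upper limit and along which $q\to q^*$. If
$q^*\ne p^*$, the claim follows from joint lower semicontinuity of $\KL$. Suppose
that $q^*=p^*$. Taylor's theorem, applied to each term
$p_i\log(p_i/q_i)-p_i+q_i$, gives
$2\KL(p\|q)\ge\sum_i(q_i-p_i)^2/\max(p_i,q_i)$. By Cauchy--Schwarz and
\eqref{eq:kappa},
$$\frac{\big((q-p)^\top v\big)^2}{2\KL(p\|q)}\le\sum_i\max(p_i,q_i)(v_i-\mu)^2
\longrightarrow\Var_{p^*}(v)\le\kappa(p^*,v).$$

The lower bound rests on a large deviation estimate of the kind proved by
\citet{go}, which we derive directly. Fix a probability vector $q$ with positive
entries and $q^\top v\ne{p^*}^\top v$. Fix also $0<t<|(q-p^*)^\top v|$ and
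$L>\KL(p^*\|q)$. There is a fixed neighbourhood $U$ of $q$ in the simplex such
that, eventually, $|(q'-p)^\top v|\ge t$ and $\KL(p\|q')\le L$ for all $q'\in U$.
The density of $P$ at $q'$ is
$$Z(n,p)^{-1}\,e^{-n\KL(p\|q')}\prod_i(q_i')^{-1}.$$
The normalizing constant is non-increasing in its first argument. So for $n\ge1$,
$$Z(n,p)\le Z(1,p)=\prod_i\Gamma(p_i)\,p_i^{-p_i}\le\prod_i\frac2{p_i}=O(n^S),$$
where the last step uses the lower bound on $\min_i\alpha_i$. Integrating over $U$
gives $\Prob(|X-\mu|\ge t)\ge e^{-nL-o(n)}$. On the other hand,
$X\cx N(\mu,\sigma_*^2)$ and Chernoff's bound give
$\Prob(|X-\mu|\ge t)\le2e^{-t^2/(2\sigma_*^2)}$. Hence
$\liminf n\sigma_*^2\ge t^2/(2L)$. Now take the supremum over $t$, $L$ and $q$.
Restricting to positive $q$ does not change $\kappa(p^*,v)$, since any $q$ can be
mixed with a vanishing amount of the uniform vector.
\end{proof}

\begin{proof}[Proof of (b)]
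Here $\kappa=\frac14$ by \eqref{eq:kappa}. By Example \ref{ex:sym}, dominance with
variance $\kappa/(n+c)$ forces $n+c\le\rho_n^2$. In particular \eqref{eq:main}
implies that $\rho_n^2\ge n+\frac12$ for all $n>0$. Since $\rho_n\rho_{n+1}=n+1$,
$$n+\frac12\le\rho_n^2\le\frac{(n+1)^2}{n+\frac32}=n+\frac12+\frac1{4n+6}.$$
Thus any $c>\frac12$ fails for all large $n$. This completes the proof of Theorem
\ref{thm:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:vector}}
\label{sec:proof2}

A symmetric Beta variable, rescaled to $[-1,1]$, becomes Gaussian when multiplied
by an independent $\chi$ variable with $n+1$ degrees of freedom. This suggests the
constant $\rho_n$. To handle asymmetry we realize the $\chi$ variable through a
Bessel process and add a centred correction built from its driving Brownian motion.
The construction is related to the skew products of Bessel and Jacobi processes in
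\citet{wy}. The use of It\^o's formula to compare convex expectations is standard;
see for example \citet{kmp}.

We need a known integration by parts formula, which expresses the stationarity of
the Dirichlet law for the Wright--Fisher diffusion.

\begin{lemma}[Dirichlet integration by parts]
\label{lem:ibp}
Let $\Sigma=\sum_iP_iv_iv_i^\top-XX^\top$. For every $g\in C^2(\Real^d)$,
$$n\,\Exp\big[(X-\mu)^\top\nabla g(X)\big]
=\Exp\big[\tr\big(\Sigma\,\nabla^2g(X)\big)\big].$$
\end{lemma}

\begin{proof}
Write $P=\gamma/\bar\gamma$ as before, so that
$\gamma_i\,\partial X/\partial\gamma_i=P_i(v_i-X)$. Let
$F_i=(v_i-\mu)^\top\nabla g(X)$. Both $F_i$ and
$\gamma_i\,\partial F_i/\partial\gamma_i$ are bounded, and integration by parts
against the Gamma density gives
$$\Exp[(\gamma_i-\alpha_i)F_i]=\Exp\Big[\gamma_i\frac{\partial F_i}{\partial\gamma_i}\Big]
=\Exp\big[P_i(v_i-\mu)^\top\nabla^2g(X)(v_i-X)\big].$$
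Sum over $i$. On the left, $\sum_i(\gamma_i-\alpha_i)(v_i-\mu)=\bar\gamma(X-\mu)$,
and $\bar\gamma$ is independent of $X$ with mean $n$. On the right,
$\sum_iP_i(v_i-X)(v_i-\mu)^\top=\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vector}]
By translating and scaling, assume that $r=1$ and $|v_i|\le1$ for all $i$. Let $R$
be a Bessel process of dimension $n+1$ started at zero. Since $n+1>1$, there is a
real standard Brownian motion $B$ such that
$$R_t=B_t+\frac n2\int_0^t\frac{ds}{R_s},$$
and $R_t/\sqrt t$ has the $\chi$ law with $n+1$ degrees of freedom
\citep[Chapter XI, \S1]{ry}. In particular $\Exp R_1=\rho_n$ and
$\Exp\int_0^1R_t^{-1}dt<\infty$. Take $(R,B)$ independent of $P$, include $P$ in the
initial $\sigma$-field, and define
$$Z_t=R_t(X-\mu)+B_t\,\mu,\qquad\text{so that}\qquad
dZ_t=X\,dB_t+\frac n{2R_t}(X-\mu)\,dt .$$

Let $f:\Real^d\to\Real$ be convex and smooth, with bounded derivatives of every
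positive order. Put $h(t,x)=\Exp f(x+\sqrt{1-t}\,G)$. This function is convex in
$x$ and satisfies $\partial_th=-\frac12\tr\nabla^2h$. As $\nabla h$ is bounded, the
stochastic integral in It\^o's formula has mean zero. Hence
$$\Exp f(Z_1)-\Exp f(G)=\frac12\int_0^1\Exp\Big[\frac n{R_t}(X-\mu)^\top\nabla h(t,Z_t)
+\tr\big((XX^\top-I_d)\nabla^2h(t,Z_t)\big)\Big]dt .$$
Fix $t>0$, so that $R_t>0$ almost surely, and condition on $(R_t,B_t)$. Apply Lemma
\ref{lem:ibp} to $g(x)=h(t,R_t(x-\mu)+B_t\mu)$ and divide by $R_t^2$. This lets us
replace the first term in the expectation by $\tr(\Sigma\,\nabla^2h(t,Z_t))$.
Therefore
$$\Exp f(Z_1)-\Exp f(G)=\frac12\int_0^1\Exp\tr\Big(\Big(\sum_iP_iv_iv_i^\top-I_d\Big)
\nabla^2h(t,Z_t)\Big)dt\le0,$$
because $v_iv_i^\top\preceq I_d$ and $\nabla^2h\succeq0$. Finally
$\Exp[Z_1\mid X]=\rho_n(X-\mu)$, so Jensen's inequality gives
$$\Exp f\big(\rho_n(X-\mu)\big)\le\Exp f(Z_1)\le\Exp f(G).$$
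Mollification extends this to all Lipschitz convex $f$. Monotone convergence
extends it to all convex $f$, since each is an increasing limit of maxima of
finitely many affine functions. This proves the ordering.

For optimality, project onto the line through $v_1$ and $v_2$ and apply Example
\ref{ex:sym}, rescaled to an interval of length $2r$.
\end{proof}

\end{document}
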